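\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Pipelined Sphere Search for Distributed Nonconvex Optimization\\ with Sublinear Dependence on the Network Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds a network of diameter $D$ needs to find $x\in\R^d$ with $\|\nabla f(x)\|^2\le\eps$, where $f$ is the sum of nonconvex local costs. The best known bounds are of order $D/\eps$ or $\sqrt{\gamma}/\eps$, where $\gamma$ is the condition number of the Laplacian. We show that the linear dependence on $D$ can be removed in every fixed dimension. For $d\ge3$, a deterministic pipelined sphere search, called PSS, needs $\mathcal{O}(D^{1-2/(d-1)}/\eps)$ rounds plus a term independent of $\eps$. It sends at most one vector per link and makes at most one value or gradient evaluation per node in each round, and only $f$ has to be smooth. The same factor improves the linear rate under the Polyak-{\L}ojasiewicz (P-{\L}) condition. Conversely, for $d\ge11$, every deterministic method needs $\Omega(D^{1-4/(d-10)}/\eps)$ rounds on every graph. The optimal network factor is therefore $D^{1-\Theta(1/d)}$, and it is $o(D)$ exactly when $d=o(\log D)$.
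\end{abstract}

\section{INTRODUCTION}

In distributed optimization, the nodes of a network minimize the sum of their private costs by exchanging messages with their neighbors. In tasks such as source localization and parameter estimation, the network can be large and sparse while the decision variable has only a few coordinates. The running time is then governed by the number of rounds that information needs to cross the network.

For smooth nonconvex costs, primal-dual methods such as \cite{hong2017,yi2023} reach stationarity at the rate $\mathcal{O}(1/T)$. Our starting point is the MAP-Pro algorithm of Ou, Qiu, Wang and Lu \cite{ou2023}. With Chebyshev acceleration, its main theorem gives the rate $\mathcal{O}(\gamma^3/T)$ after $T$ iterations, where $\gamma$ is the ratio of the largest to the smallest positive eigenvalue of the Laplacian. The best known dependence on $\gamma$ is $\mathcal{O}(\sqrt\gamma/\eps)$ rounds, attained by xFILTER \cite{sun2019}, ADAPD \cite{mancino2023} and the recent UPP-SC-OPT \cite{ou2026}. Gradient descent along a spanning tree needs $\mathcal{O}(D/\eps)$ rounds. The factor $\sqrt\gamma$ is called optimal because of the lower bounds in \cite{sun2019,yuan2022}. Related lower bounds cover the P-{\L} condition \cite{bai2024} and limited bandwidth \cite{tyurin2026}. All of them use chain functions in the style of \cite{carmon2020}, whose dimension grows with the accuracy.

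Fixed dimension has been studied for a single machine. Grid search and the trapping of gradient flows outperform gradient descent on a bounded cube \cite{vavasis1993,bubeck2020}, and the number of parallel query batches needed there is studied in \cite{zhou2025}. On $\R^d$, Hollender and Zampetakis \cite{hollender2023} use $\mathcal{O}_d(\eps^{-(d-1)/2})$ queries in our normalization. This is optimal for $d=2$, but it is no better than gradient descent for $d\ge3$.

In this paper, we show that low dimension helps on a network even when it saves no queries on one machine. In the time needed to aggregate one gradient, a pipeline can aggregate $D$ function values. We use these values to search a sphere whose radius is of order $D^{2/(d-1)}$ gradient steps. Each search either makes proportionate progress or shows that the sphere encloses a nearly stationary point. In the second case, we finish with the trapping procedure of \cite{bubeck2020,hollender2023}.

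This reduces the network factor from $D$ to $D^{1-2/(d-1)}$, both for general nonconvex costs and under the P-{\L} condition. For $d=3$ the leading term does not depend on the network. For $d=5$, the dimension of the example in \cite{ou2023}, the factor is $\sqrt D$. We also prove that no deterministic method gains more than a factor of order $D^{4/(d-10)}$ when $d\ge11$. The proof rests on a new multiscale hard function whose dimension stays fixed as $\eps\to0$.

Section~\ref{sec:problem} states the problem and the model. Section~\ref{sec:alg} develops PSS, and Section~\ref{sec:conv} gives its rates. Section~\ref{sec:lower} presents the lower bound and a comparison with earlier work. Section~\ref{sec:concl} concludes, and the proofs are in the Appendix.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\partial\Omega$ is the boundary of $\Omega$, and $u_+=\max\{u,0\}$. A function is $M$-smooth if its gradient is $M$-Lipschitz. The letters $c$ and $C$ in the theorems denote positive absolute constants, and $C_d$ depends only on $d$.

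\section{PROBLEM FORMULATION}\label{sec:problem}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. Node $i$ holds a differentiable cost $f_i:\R^d\to\R$. Starting from a common point $x^0$, the nodes address
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\sum_{i=1}^N f_i(x).
\end{equation}
We adopt the two problem assumptions of \cite{ou2023}.

\begin{assumption}\label{as:smooth}
The sum $f$ is $M$-smooth for some $M>0$.
\end{assumption}

\begin{assumption}\label{as:bounded}
The sum $f$ attains its minimum $f^*$.
\end{assumption}

The analysis in \cite{ou2023} also uses the smoothness of $\sum_i f_i(x_i)$ as a function of $(x_1,\dots,x_N)$. This does not follow from Assumption~\ref{as:smooth}, as $f_1=-f_2=\|x\|^4$ shows, and common decentralized methods can diverge without it \cite{hong2020}. We do not need it.

Let $\Delta\ge f(x^0)-f^*$, and call $x$ \emph{$\eps$-stationary} if $\|\nabla f(x)\|^2\le\eps$. In one \emph{round}, each node may evaluate $(f_i,\nabla f_i)$ at one point and then send one message to each neighbor. The graph and $M$ are known. The messages of our algorithm consist of at most one vector in $\R^d$, whereas the lower bound allows messages of any size.

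Unlike MAP-Pro, our algorithm uses function values. Only differences of values matter. For continuously differentiable costs these are line integrals of local gradients, which require no communication.

\section{ALGORITHM DEVELOPMENT}\label{sec:alg}

Fix a breadth-first spanning tree, whose depth is at most $D$. Its root makes all decisions. Every list of points that we evaluate can be generated by each node from $\mathcal{O}(1)$ vectors. Oracle~\ref{or:eval}, the standard pipelined convergecast \cite{peleg2000}, evaluates $f$ on such a list of $q$ points in
\begin{equation}\label{eq:pipe}
q+2D+\mathcal{O}(1)\quad\text{rounds}.
\end{equation}
It evaluates $\nabla f$ in the same way. In particular, $D$ evaluations cost the same order of rounds as one.

\floatname{algorithm}{Oracle}
\begin{algorithm}[ht]
\renewcommand{\thealgorithm}{A}
\caption{Pipelined Evaluation}\label{or:eval}
\begin{algorithmic}[1]
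\STATE The root broadcasts a description of the points $z_1,\dots,z_q$.
\STATE For $s=1,\dots,q$, a node $i$ of depth $h$ acts in round $s+D-h$ after the broadcast. It adds $f_i(z_s)$ to the numbers received from its children in the previous round and sends the sum to its parent.
\STATE The sums formed at the root are $f(z_1),\dots,f(z_q)$.
\end{algorithmic}
\end{algorithm}

Let $d\ge3$ and set
\begin{equation}\label{eq:param}
g=\sqrt\eps,\qquad \ell=\frac{D^{2/(d-1)}}{48^2},\qquad r=\frac{\ell g}{M},\qquad k=\big\lceil 12d^2\sqrt\ell\,\big\rceil .
\end{equation}
If $\ell<1$, PSS runs gradient descent with step size $1/M$ through Oracle~\ref{or:eval}, stops when $\|\nabla f\|\le g$, and broadcasts the result. From now on, suppose $\ell\ge1$.

Let $\mathcal{U}$ be a fixed maximal $\theta$-separated subset of the unit sphere, where $\theta=1/(4\sqrt\ell)$. Every unit vector is within $\theta$ of $\mathcal{U}$. The open balls of radius $\theta/2$ around the points of $\mathcal{U}$ are disjoint and lie between the spheres of radii $1\pm\theta/2$. Comparing volumes gives
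\begin{equation}\label{eq:net}
|\mathcal{U}|\le 2d(1+2/\theta)^{d-1}\le(12/\theta)^{d-1}=D .
\end{equation}

The first phase of PSS is a direct search with a sufficient decrease test \cite{kolda2003}. It tries the points of $x+r\mathcal{U}$ and one gradient step, and it moves if $f$ drops by at least $gr/8$. At a minimizer of $f$ on the sphere, the tangential gradient vanishes. The net therefore finds the minimum on the sphere up to an error of order $M\theta^2r^2$, which is what permits the large radius $r$.

The second phase starts at the first failure. Following \cite{hollender2023}, we call $(\Omega,p,\alpha)$ a \emph{trap} if $\Omega$ is compact and convex, $p\in\Omega$, and
\begin{equation}\label{eq:trap}
f(y)+\alpha\|y-p\|>f(p)\qquad\forall y\in\partial\Omega .
\end{equation}
The trap is shrunk by pairs of parallel cuts. This is the procedure of \cite{hollender2023}, which builds on \cite{bubeck2020}, adapted to the intersection of a box and a ball. Algorithm~\ref{alg:pss} gives both phases.

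\floatname{algorithm}{Algorithm}
\begin{algorithm}[ht]
\renewcommand{\thealgorithm}{1}
\caption{PSS for $\ell\ge1$ (all evaluations use Oracle~\ref{or:eval})}\label{alg:pss}
\begin{algorithmic}[1]
\STATE \textbf{Search phase.} Set $x=x^0$.
\STATE Let $x^+$ minimize $f$ over $(x+r\mathcal{U})\cup\{x-\nabla f(x)/M\}$.
\STATE If $f(x^+)\le f(x)-gr/8$, set $x=x^+$ and return to Line 2.
\STATE \textbf{Trapping phase.} Let $\mathcal{B}$ be the closed ball of radius $r$ around $x$. Set $\mathcal{C}=x+[-r,r]^d$, $p=x$, $\alpha=g/4$.
\WHILE{a longest side of the box $\mathcal{C}$ has length $\lambda>g/(2M\sqrt d)$}
\STATE Take the two cross-sections of $\mathcal{C}$ that trisect this side. Divide each into $k^{d-1}$ congruent cells, with $k$ along each axis. Let $Z$ be the set of cell centers that lie in $\mathcal{B}$.
\STATE Replace $p$ by a minimizer of $f$ over $\{z\in Z\cup\{p\}: f(z)+\alpha\|z-p\|\le f(p)\}$.
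\STATE Remove from $\mathcal{C}$ the outer third farther from $p$, keeping $\mathcal{C}$ closed. Increase $\alpha$ by $g\lambda/(24dr)$.
\ENDWHILE
\STATE Broadcast $\hat x=p$.
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

The analysis rests on the fact that a failed search produces a trap, which the second phase preserves.

\begin{lemma}\label{lem:trap}
Suppose Assumption~\ref{as:smooth} holds and $\ell\ge1$. Whenever Line 5 of Algorithm~\ref{alg:pss} is reached, $(\mathcal{B}\cap\mathcal{C},p,\alpha)$ is a trap and $\alpha\le g/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold and $d\ge3$. For every $\eps>0$, PSS ends with all nodes holding the same point $\hat x$, which satisfies $\|\nabla f(\hat x)\|^2\le\eps$ and $f(\hat x)\le f(x^0)$. The number of rounds is at most
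\begin{equation}\label{eq:main}
C\,D^{1-\frac{2}{d-1}}\,\frac{M\Delta}{\eps}+C_d\,D\log(2D),
\end{equation}
where $C$ is absolute and $C_d=d^{\mathcal{O}(d)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus a budget of $T\ge2C_dD\log(2D)$ rounds, with $\eps$ chosen accordingly, gives zero consensus error and
\[
\|\nabla f(\hat x)\|^2\le\frac{2C\,D^{1-2/(d-1)}M\Delta}{T}.
\]
In contrast to \cite[Theorem~1]{ou2023}, this bound involves neither the smoothness of the local costs nor the differences between the local gradients at $x^0$.

Next, we turn to global convergence.

\begin{assumption}\label{as:pl}
There is $\nu>0$ such that $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x\in\R^d$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Suppose Assumptions~\ref{as:smooth}--\ref{as:pl} hold, $d\ge3$ and $0<\eps<\Delta$. For $s=0,1,\dots$, run PSS with accuracy $2^{-s}\nu\Delta$, starting each run from the previous output. Then all nodes hold a common point $\hat x$ with $f(\hat x)-f^*\le\eps$ after at most
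\[
\Big(C\,D^{1-\frac2{d-1}}\,\frac M\nu+C_d\,D\log(2D)\Big)\Big\lceil\log_2\frac\Delta\eps\Big\rceil
\]
rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pl}.
\end{proof}

In unrestricted dimension, the corresponding complexity is $\sqrt\gamma\,(M/\nu)\log(1/\eps)$ up to logarithmic factors, under a mean-square smoothness condition on the local costs \cite{bai2024}.

\section{LIMITS OF THE ACCELERATION}\label{sec:lower}

We now ask how much more a low dimension can give. We first consider one machine that queries values and gradients in batches.

\begin{lemma}\label{lem:batch}
There is an absolute constant $C_1$ with the following property. Let $d\ge11$, and let $Q,B\ge1$ be integers. For every deterministic procedure that makes $B$ successive batches of at most $Q$ queries, there is a coercive $C_1$-smooth function $G:\R^d\to\R$ such that
\[
G(0)-\min G\le C_1BQ^{4/(d-10)},
\]
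and $\|\nabla G\|\ge1/10$ at every point queried when the procedure runs on $G$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:batch}.
\end{proof}

For $Q=1$, the lemma shows that gradient descent has the optimal rate among deterministic methods already on $\R^{11}$. When function values are unavailable, this is known even for $d=1$ \cite{chewi2023}. With function values it is false for $d\le2$ \cite{chewi2023,hollender2023}, and we know of no earlier proof in any fixed dimension.

To pass to networks, we divide the hard function between two distant nodes, as in \cite{scaman2017}. Here the division ensures that neither node learns anything new about $f$ until it hears from the other.

\begin{theorem}\label{thm:lower}
Let $\mathcal{G}$ be any connected graph of diameter $D\ge1$, let $d\ge11$, and let $M\Delta/\eps\ge CD^{4/(d-10)}$. Suppose a deterministic method returns an $\eps$-stationary point within $T$ rounds on every instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:bounded} with $f(x^0)-f^*\le\Delta$. Then
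\[
T\ge c\,\max\Big\{1,\;D^{1-\frac4{d-10}}\Big\}\frac{M\Delta}{\eps}.
\]
This holds even if messages have unlimited size and the output may depend on the final states of all nodes.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The leading constants in Theorems~\ref{thm:main} and~\ref{thm:lower} do not depend on $d$. Hence, as $\eps\to0$, the optimal coefficient of $M\Delta/\eps$ is $\Theta(D)$ when $d=\Omega(\log D)$, and it is $o(D)$ when $d=o(\log D)$.

\begin{table}[ht]
\centering\caption{Network factor in the $1/\eps$ term of the number of rounds.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Method & Smoothness used & Any graph & Ring, $d=5$\\
\midrule
MAP-Pro-CA \cite{ou2023} & each $f_i$ & $\gamma^{7/2}$ & $N^7$\\
xFILTER, ADAPD, UPP-SC-OPT \cite{sun2019,mancino2023,ou2026} & each $f_i$ & $\gamma^{1/2}$ & $N$\\
Gradient descent on a tree & $f$ & $D$ & $N$\\
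PSS ($d\ge3$) & $f$ & $D^{1-2/(d-1)}$ & $\sqrt N$\\
\midrule
Lower bound ($d\ge11$) & $f$ & $D^{1-4/(d-10)}$ & --\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the bounds. The first row includes the $\mathcal{O}(\sqrt\gamma)$ rounds of each iteration. On paths, rings and planar grids we have $D=\Theta(\sqrt\gamma)$, so PSS improves on $\sqrt\gamma$ by the factor $\gamma^{1/(d-1)}$. On every graph $D=\mathcal{O}(\sqrt\gamma\log N)$ \cite{chung1994}, so PSS has the smaller factor whenever $\gamma\gg(\log N)^{d-3}$ with $d$ fixed. When $d>3$, the local costs are smooth and $\gamma$ is very small, the mixing methods can be better. They can also use fewer local evaluations. Our constants are large, so these comparisons are asymptotic.

\section{CONCLUSIONS}\label{sec:concl}

Pipelining a search over spheres improves the network dependence of distributed nonconvex optimization by a polynomial factor in every fixed dimension. When only the sum is smooth, the optimal deterministic factor is $D^{1-\Theta(1/d)}$ on every graph. We have not determined the exact exponent: for $d\ge11$, the saving lies between $2/(d-1)$ and $4/(d-10)$. Our lower bound also does not cover randomized methods, unlimited local evaluations, or a prescribed smoothness bound on each local cost.

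\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

A side of $\mathcal{C}$ starts with length $2r$ and is multiplied by $2/3$ each time it is cut. The values of $\lambda$ therefore sum to at most $6dr$, which gives $\alpha\le g/2$ throughout.

\emph{The initial trap.} When the search fails, every candidate has value greater than $f(x)-gr/8$. The gradient step lowers $f$ by at least $\|\nabla f(x)\|^2/(2M)$, so
\[
\|\nabla f(x)\|^2<Mgr/4\le M^2r^2/4 .
\]
Hence $\|\nabla f\|\le3Mr/2$ on $\mathcal{B}$. Let $y^*$ minimize $f$ on $\partial\mathcal{B}$, and take $z\in x+r\mathcal{U}$ with $\|z-y^*\|\le\theta r$. The gradient $\nabla f(y^*)$ is parallel to $y^*-x$, and $|\langle y^*-x,z-y^*\rangle|=\|z-y^*\|^2/2$. Thus
\[
f(z)\le f(y^*)+\Big(\frac{3M}4+\frac M2\Big)\theta^2r^2=f(y^*)+\frac{5gr}{64}.
\]
It follows that $f(y^*)>f(x)-gr/4$, which is \eqref{eq:trap} for $(\mathcal{B},x,g/4)$.

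\emph{One cut.} Let $(\Omega,p,\alpha)$ be the current trap, and let $(\Omega',p',\alpha')$ be the updated triple. Line 7 gives $f(p')+\alpha\|p'-p\|\le f(p)$. By the triangle inequality, every $y$ with $f(y)+\alpha\|y-p\|>f(p)$ therefore satisfies $f(y)+\alpha\|y-p'\|>f(p')$. This covers $\partial\Omega$ and the points of $Z$ excluded in Line 7. The other points of $Z$ have value at least $f(p')$. Hence
\begin{equation}\label{eq:known}
f(y)+\alpha\|y-p'\|\ge f(p')\qquad\forall y\in\partial\Omega\cup Z,
\end{equation}
with strict inequality on $\partial\Omega$.

Let $\Pi$ be the hyperplane along which $\mathcal{C}$ is cut. Then $p'\in\Omega'$, the distance from $p'$ to $\Pi$ is at least $\lambda/6$, and $\partial\Omega'\subseteq\partial\Omega\cup(\Pi\cap\Omega)$. We may assume that $\Pi\cap\Omega$ is nonempty. Let $y^*$ minimize $\phi(y)=f(y)+\alpha'\|y-p'\|$ on this set. We must show that $\phi(y^*)>f(p')$, which is already known if $y^*\in\partial\Omega$.

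Otherwise $\nabla\phi(y^*)$ is orthogonal to $\Pi$. Some cell center $z\in\Pi$ lies within $\delta=\sqrt d\lambda/(2k)$ of $y^*$. If $z\notin\Omega$, replace it by the point where the segment from $y^*$ to $z$ meets $\partial\Omega$. In both cases \eqref{eq:known} applies and gives
\[
\phi(z)\ge f(p')+(\alpha'-\alpha)\frac\lambda6=f(p')+\frac{g\lambda^2}{144dr}.
\]
On the other hand, $6\alpha'/\lambda\le6\sqrt dM$ by the test in Line 5, and $\|u+v\|\le\|u\|+\langle u,v\rangle/\|u\|+\|v\|^2/(2\|u\|)$ for $u\neq0$. Using \eqref{eq:param}, we obtain
\[
\phi(z)-\phi(y^*)\le\Big(M+\frac{6\alpha'}\lambda\Big)\frac{\delta^2}2\le\frac{7d^{3/2}M\lambda^2}{8k^2}<\frac{g\lambda^2}{144dr}.
\]
Thus $\phi(y^*)>f(p')$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\ell<1$, each gradient step lowers $f$ by at least $\eps/(2M)$. The method then takes $\mathcal{O}(D(1+M\Delta/\eps))$ rounds. Since $D^{2/(d-1)}<48^2$, this gives \eqref{eq:main}.

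Let $\ell\ge1$. At most $8\Delta/(gr)=8M\Delta/(\ell\eps)$ searches succeed, and one fails. By \eqref{eq:pipe} and \eqref{eq:net}, each costs $\mathcal{O}(D)$ rounds. The trapping phase makes at most $d\lceil\log_{3/2}(4\sqrt d\,\ell)\rceil$ cuts. Each cut evaluates at most $2k^{d-1}\le d^{2d}D$ points, which are determined by $\mathcal{B}$ and two corners of $\mathcal{C}$. Adding these costs and the final broadcast gives \eqref{eq:main}.

No update increases $f$, so $f(\hat x)\le f(x^0)$. At termination, $\Omega=\mathcal{B}\cap\mathcal{C}$ has diameter at most $g/(2M)$. By Lemma~\ref{lem:trap}, a minimizer $y^*$ of $f(y)+\alpha\|y-p\|$ over $\Omega$ is an interior point. Hence $\|\nabla f(y^*)\|\le\alpha\le g/2$, and $\|\nabla f(p)\|\le g/2+M\|p-y^*\|\le g$.\qed

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Suppose run $s$ starts with an optimality gap of at most $2^{-s}\Delta$. By Theorem~\ref{thm:main}, it takes at most $CD^{1-2/(d-1)}M/\nu+C_dD\log(2D)$ rounds. By Assumption~\ref{as:pl}, it ends with a gap of at most $2^{-s}\nu\Delta/(2\nu)=2^{-s-1}\Delta$. The claim follows by induction.\qed

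\subsection{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

We use a resisting oracle in the sense of \cite{nemirovski1983}. Write $x=(t,y)\in\R\times\R^{d-1}$ and call the coordinate $t$ \emph{time}. The function decreases with $t$ along one narrow valley and increases with $t$ far from it. The difficulty is that smoothness forces a deep valley to be wide, and a wide valley is easy to follow. We therefore let the valley open repeatedly into much wider lakes, each with a hidden exit, and repeat this pattern inside every lake.

\medskip\noindent\emph{Step 1: Scales.}
Let $m=\lceil2^{43}Q^{1/(d-10)}\rceil$ and $e_0=0$. For $j\ge1$, let $\mu_j=1+\lfloor e_{j-1}/6\rfloor$ and $e_j=e_{j-1}+\mu_j$. Define
\[
n_j=m^{e_j},\quad R_j=2^{-j}m^4n_j,\quad w_j=m^2\sqrt{n_{j+1}}\quad(j\ge0),\qquad m_j=m^{\mu_j},\quad s_j=8R_{j-1}\quad(j\ge1).
\]
For $j\ge1$, these numbers satisfy
\begin{gather}
s_j=\frac{16R_j}{m_j},\qquad 2w_{j-1}\le w_j\le\frac{R_{j-1}}{m_j},\qquad R_j\le w_{j-1}^2,\label{eq:scales}\\
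Q\,n_{j+1}\Big(\frac{16}{m_j}\Big)^{d-1}\le\frac18.\label{eq:small}
\end{gather}
In \eqref{eq:scales}, only the upper bound on $w_j$ is not immediate. For $i\ge0$ we have $\mu_{i+1}\le1+e_i/6$. We also have $\mu_{i+2}\le1+e_i/3$, since $\mu_2=1$ and $e_{i+1}\le2e_i$ for $i\ge1$. Together with $4^i\le m^{e_i/6}$, this gives
\[
R_i^2/w_{i+1}^2=4^{-i}m^{4+e_i-\mu_{i+1}-\mu_{i+2}}\ge m^{2\mu_{i+1}}.
\]
For \eqref{eq:small}, note that $e_j<7\mu_j$, so $\mu_{j+1}\le2\mu_j$ and $n_{j+1}\le m_j^9$. The left side is then at most $Q\,16^{d-1}m^{10-d}\le2^{426-39d}\le1/8$.

\medskip\noindent\emph{Step 2: The landscape.}
Let $b(u)=1$ for $u\le1/2$, $b(u)=\sin^2(\pi u)$ on $[1/2,1]$, and $b(u)=0$ for $u\ge1$. Then $|b'|=2\pi\sqrt{b(1-b)}$. A \emph{well} with depth $h\ge0$, center $c$ and radius $\rho$ is the function $-h\,b(\|y-c\|/\rho)$. Its \emph{disc} is $\{y:\|y-c\|<\rho\}$. The three parameters depend on $t$.

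A \emph{level-$j$ move} is a half-open time interval of length $5R_j$. A parameter that changes from $u$ to $v$ during a move equals $u+(v-u)\sigma$, where $\sigma=\sin^2(\pi\xi/2)$ and $\xi$ is the elapsed fraction of the move. In addition, one well is \emph{active}, and its depth grows at rate $4$.

A \emph{level-$j$ unit} $U$ starts with an active well of radius $w_j$, depth at least $w_j^2$, and some center $c_U$. For $j\ge1$ it has five consecutive parts, each of which, except the second, is one level-$j$ move.
\begin{enumerate}
\item \emph{Open.} The active well splits into two concentric wells. The new active well starts with depth $w_{j-1}^2$, and its radius shrinks to $w_{j-1}$. The other well, the \emph{lake} of $U$, takes the remaining depth, and its radius grows to $s_j$.
\item \emph{Children.} The active well goes through $m_j$ successive units of level $j-1$. Meanwhile the lake is \emph{idle}, that is, unchanged. Let $a_U$ be the active center at the end.
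\item \emph{Fade.} The depth of the lake goes to zero. A new well with center $a_U$ and radius $w_j$ gains the depth that the lake loses.
\item \emph{Merge.} The active radius grows to $w_j$. The active well and the new well are then combined into one active well.
\item \emph{Trip.} The active center moves from $a_U$ to a \emph{target} $z_U$. The target may be any point within distance $R_j$ of $c_P$, where $P$ is the parent of $U$.
\end{enumerate}
A level-$0$ unit, or \emph{leaf}, consists of a trip only, with $a_U=c_U$. A level-$j$ unit contains $n_j$ leaves. The targets are the only free choices: all time intervals, depths and radii are fixed in advance.

Take one \emph{top unit}, of a level $J$ with $n_J>B$, give it the center $0$, and omit its trip. Precede it by one level-$J$ move in which the active well, centered at $0$, shrinks from radius $s_J$ to $w_J$. Let this move start at time $t_0$, chosen so that the first leaf starts at time $0$.

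Let $H(t)=w_J^2$ for $t\le t_0-1$, let $H'$ rise linearly from $0$ to $4$ on $[t_0-1,t_0]$, and let $H'=4$ afterwards. For $t\le t_0$ there is a single well, with center $0$, radius $s_J$ and depth $H(t)$. After the top unit there are no wells. Finally, with $u=(\|y\|-s_J/2)_+$, let $\psi(y)=u^2/2$ if $u\le1$ and $\psi(y)=u-1/2$ otherwise. Define
\begin{equation}\label{eq:F}
F(t,y)=-t+H(t)+\psi(y)-\sum_{\text{wells at time }t}h\,b\big(\|y-c\|/\rho\big).
\end{equation}
By $\nabla F$ we mean the gradient of the formula valid on the time interval containing $t$. The jump of $F$ at the end of the top unit is removed in Step 5.

The following facts hold for every choice of targets.
\begin{itemize}
\item[(i)] Until the top unit ends, the depths sum to $H(t)$.

\item[(ii)] Every well has $h\le101\rho^2$, and the active well has $h\ge\rho$.

Indeed, a level-$j$ unit with $j\geq 1$ lasts $n_j(5R_0+\sum_{i=1}^j20R_i/n_i)\le25m^4n_j=25w_{j-1}^2$. The active well created when it opens, and all wells derived from it before the merge, therefore have total depth at most $101w_{j-1}^2$. The same argument one level higher bounds the depths in its lake and its trip by $101w_j^2$. For the top unit, the initial depth is $w_J^2+2+20R_J\le101w_J^2$. The lower bound follows from $w_j\le s_j\le w_{j-1}^2$.

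\item[(iii)] In parts 2--4 of a level-$j$ unit $U$, the discs of all its wells other than its lake lie within $s_j/4=2R_{j-1}$ of $c_U$.

This follows by induction. Each child starts and ends within $R_{j-1}$ of $c_U$. Its discs stay within a further $s_{j-1}+w_{j-1}\le R_{j-1}$, where we read $s_0=0$. In parts 3 and 4, use $w_j\le R_{j-1}$.

\item[(iv)] In a level-$j$ move, at most three wells are not idle, and their radii are at most $R_j$. For each of them, either the center or the radius is constant, and the other changes by at most $3R_j$. Its speed is thus at most $1$ and its acceleration at most $1/R_j$.
\end{itemize}

\medskip\noindent\emph{Step 3: $\|\nabla F\|\ge1/10$ everywhere.}
After the top unit, $\partial_tF=3$. For $t\le t_0$ there are two cases. If $\|y\|\ge s_J/2+1$, the radial derivative in $y$ is at least $1$. Otherwise $1-b\le(\pi/s_J)^2$, so $\partial_tF=-1+H'(1-b)\le-1/2$.

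At any other time, let $c_*$ be the active center, and put $S=\sum(h/\rho)|b'|$, summed over all wells at the point $(t,y)$. By (iii), every well has $\|c-c_*\|\le\rho/4$. Wherever $b'\ne0$ we have $\|y-c\|\ge\rho/2$, so $y-c$ and $y-c_*$ form an angle of at most $\pi/6$. For the same reason $\langle\nabla\psi(y),y-c_*\rangle\ge0$. Therefore $\|\nabla_yF\|\ge\sqrt3\,S/2$, and we are done unless $S<1/8$.

Let $b_*$ be the value of $b$ for the active well. Differentiating \eqref{eq:F} gives
\[
\partial_tF=-1+4(1-b_*)+E_1+E_2 .
\]
Here $E_1$ comes from the changing centers and radii, and $|E_1|\le S$ by (iv). The term $E_2$ is present only during a fade, where $E_2=|h'_{\rm lake}|(b_{\rm lake}-b_{\rm new})$. By (iii), $E_2\ge0$. Moreover, $E_2=0$ when $b_*>0$, because $w_{j-1}\le w_j/2$ then forces $b_{\rm new}=b_{\rm lake}=1$.

If $S<1/8$, then (ii) gives $2\pi\sqrt{b_*(1-b_*)}<1/8$. So either $b_*\ge0.99$ and $\partial_tF\le-1/2$, or $b_*\le0.01$ and $\partial_tF\ge2$.

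\medskip\noindent\emph{Step 4: The adversary.}
The targets are chosen in the order of their trips. We regard a well as a separate object in each move, and call it \emph{placed} once its center throughout that move is determined. Choosing $z_U$ places the well of the trip of $U$ and the subsequent wells whose center is $z_U$ by construction. In particular, a lake is placed for its whole lifetime at once. A well \emph{covers} a query $(t,y)$ if it is present at time $t$ and its disc then contains $y$.

Batch $i$ arrives when the target of the $i$th leaf is the next to be chosen. The adversary chooses this target and all further targets that precede the next leaf. It then answers the batch by \eqref{eq:F}, summing over the placed wells only. We maintain two invariants.
\begin{itemize}
\item[(A)] When a well is placed, it covers no query already answered. When a lake is placed, it covers no query already submitted.
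\item[(B)] At the moment the starting point of the next trip is fixed, at least half of the admissible targets, by volume, give a trip whose well covers no query submitted so far.
\end{itemize}
Both hold before the first batch. By (A), as long as the targets inside a level-$i$ unit are being chosen, its lake covers at most $Qn_i$ queries, because one batch arrives for each of its leaves.

Suppose $z=z_U$ is to be chosen, where $U$ has level $j$ and parent $P$. Draw $z$ uniformly from the ball of radius $R_j$ around $c_P$. By (B), with probability at least $1/2$ the well of this trip covers no answered query. It suffices to show that the remaining requirements hold with probability at least $3/4$.

\emph{Case 1: $j\ge1$ and $U$ is not the last child of $P$.} The wells centered at $z$ belong to the next sibling and its first descendants, and their radii are at most $s_j$. By (iii), they can cover only queries covered by the lake of $P$. By \eqref{eq:scales} and \eqref{eq:small}, the probability that they cover a submitted query is at most
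\[
Qn_{j+1}(s_j/R_j)^{d-1}\le1/8 .
\]
If they cover none, (A) holds. The next trip then lies in one of the new lakes for every target, so (B) holds too.

\emph{Case 2: $U$ is the last child of $P$, or $U$ is a leaf.} What follows is either the fade, merge and trip of $P$, or the trip of a sibling leaf. If the top unit is ending, there is no trip. Draw the next target $z'$, if any, uniformly and independently. Its admissible ball has radius at least $R_j$ and does not depend on $z$.

The unplaced wells of these moves have radii at most $w_{j+1}$. At a given time, their center is $(1-\sigma)z+\sigma z'$, where $\sigma=0$ before the trip. One of the two coefficients is at least $1/2$. Hence they cover a given query with probability at most
\[
(2w_{j+1}/R_j)^{d-1}\le(2/m_{j+1})^{d-1}.
\]
At most $Qn_{j+2}$ queries can be covered at all. Indeed, either these wells lie in the lake of an ancestor of level at most $j+2$, or $P$ is the top unit and there are at most $QB<Qn_{j+1}$ queries in total. By \eqref{eq:small}, some submitted query is covered with probability at most $1/8$.

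By Markov's inequality, for at least $3/4$ of the values of $z$ the conditional probability of this event is at most $1/2$. For such $z$, (B) holds. Also, the wells centered at $z$ cover no submitted query, since otherwise the conditional probability would be $1$. This proves the invariants.

A well contributes neither value nor gradient at a query that it does not cover. By (A), all answers therefore remain valid as more wells are placed. Continuing the game with empty batches determines a complete function $F$ that agrees with all answers. By Step 3, every gradient returned has norm at least $1/10$.

\medskip\noindent\emph{Step 5: A smooth function with a small gap.}
Return to the state just after batch $B$ is answered. The placed wells are all those before leaf $B+1$, together with the lakes of the ancestors of that leaf. By (B), we can give this leaf a target such that the well of its trip covers no query. Multiply the depth of this well by $1-\sigma$. Define $G$ by \eqref{eq:F}, summing over this modified well and the placed wells only. Then $G$ agrees with all answers.

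The gradient of $G$ is continuous across moves. Indeed, $\sigma'$ vanishes at the ends of each move, wells have the same center and radius when they split or merge, and every other appearance or disappearance occurs with $h=h'=0$. Within a move, the Hessian of a well has, almost everywhere, operator norm at most an absolute constant times
\[
\frac h{\rho^2}+\frac h\rho\big(\|c''\|+|\rho''|\big)+\frac{|h'|}\rho+|h''|,
\]
since all speeds are at most $1$. The first two terms are bounded by (ii) and (iv). A depth interpolated during a level-$j$ move is at most $101w_j^2$ and belongs to a well with $\rho\ge w_j$. As the move lasts $5R_j\ge w_j$, the last two terms are bounded as well.

At most three wells are not idle. By (iii), the annuli on which the idle lakes are nonconstant are pairwise disjoint. The functions $H$ and $\psi$, and the single well before $t_0$, also have bounded second derivatives. Hence $G$ is smooth with an absolute constant.

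Let $\tau$ be the time at which leaf $B+1$ ends. Between leaves $i$ and $i+1$ there are four level-$j$ moves for each $j\ge1$ such that $n_j$ divides $i$. Thus
\[
\tau=5R_0(B+1)+\sum_{j\ge1}20R_j\lfloor B/n_j\rfloor\le30m^4B .
\]
For $t\le\tau$, (i) gives $G\ge-t+\psi(y)$. For $t\ge\tau$, only lakes remain, and their total depth is at most $H(\tau)$. Then $G\ge-\tau+3(t-\tau)+\psi(y)$. So $G$ is coercive and $\min G\ge-\tau$. Finally, $G(0)=0$ by (i), and $m^4\le2^{176}Q^{4/(d-10)}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Translate so that $x^0=0$, and write $\beta=4/(d-10)$ and $K=M\Delta/\eps$. Rescale the function of Lemma~\ref{lem:batch} to
\[
f(x)=\frac{M\eta^2}{C_1}G(x/\eta),\qquad\eta=\frac{20C_1\sqrt\eps}{M}.
\]
Then $f$ is $M$-smooth and attains its minimum, $\|\nabla f\|^2\ge4\eps$ at all queries, and $f(0)-f^*\le400C_1^2BQ^\beta\eps/M$. Put $c_1=1/(400C_1^2)$. It follows that a deterministic batch procedure that queries an $\eps$-stationary point of every admissible $f$ must have
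\begin{equation}\label{eq:batches}
B>c_1KQ^{-\beta}.
\end{equation}

We now simulate the distributed method by a batch procedure with $Q=D$. Choose nodes $u$ and $v$ at distance $D$, and give all other nodes the zero cost. Call the value and gradient of a function at a point its \emph{jet}. At every point submitted so far, we store jets for $f_u$ and $f_v$ whose sum is the jet of $f$.

Divide the rounds into periods of length $D$. Within a period, the queries of $u$ cannot depend on the answers that $v$ receives in that period, and conversely. We can therefore simulate a period with two batches.
\begin{enumerate}
\item Run $u$ through the period. At stored points, answer with the stored jet of $f_u$. At new points, answer with the zero jet. Submit these at most $D$ new points as a batch, and store for each the zero jet for $f_u$ and the jet of $f$ for $f_v$.
\item Do the same with the roles of $u$ and $v$ exchanged, using all jets stored so far.
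\end{enumerate}
After $T$ rounds, submit the output as a last batch. This is a deterministic procedure with $2\lceil T/D\rceil+1$ batches.

Only finitely many jets are stored, so some infinitely differentiable $f_u$ has the jets prescribed for $u$. Then $f_v=f-f_u$ has those prescribed for $v$. The simulation is thus an actual run of the method on an instance with sum $f$, and its output must be $\eps$-stationary. By \eqref{eq:batches},
\[
2\lceil T/D\rceil+1>c_1KD^{-\beta}.
\]
Giving all of $f$ to one node yields a procedure with $Q=1$ and $T+1$ batches, so also $T+1>c_1K$. If $K\ge6D^\beta/c_1$, these two inequalities give $T\ge(c_1/4)\max\{1,D^{1-\beta}\}K$.\qed

\end{document}
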